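# The matrix–vector complexity of the nonsymmetric Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods for the Eigenvalue Complementarity Problem EiCP$(A,B)$ use one product with $A$ per iteration, and on random nonsymmetric test problems their iteration counts do not grow with the order $n$. We prove that no method based on matrix–vector products has this property in the worst case. There is an absolute (very small) constant $\epsilon_0>0$ such that, on certain dense problems with $B=I$ and $\|A\|\le1$, every randomized algorithm needs $\Omega(n)$ products with $A$ or $A^t$ to reach relative residual $\epsilon_0$, even if it is given $A+A^t$. The order $n$ is optimal. In contrast, every problem with $\|A\|\le1$ and well-conditioned positive definite $B$ has an $\epsilon$-solution supported within graph distance $O(\epsilon^{-2})$ of any prescribed index, and this radius is optimal in order. For boundedly many nonzeros per row and column, such a solution is obtained from one EiCP whose order is bounded independently of $n$. We also give a problem of order three on which the basic splitting method is unbounded for every fixed splitting matrix, unless it starts at a solution.

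**Keywords:** Eigenvalue problems; complementarity problems; splitting methods; oracle complexity

**Mathematics Subject Classifications:** 90C33; 90C60; 65F15

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$, with $B$ positive definite (PD) but not necessarily symmetric. The *Eigenvalue Complementarity Problem* EiCP$(A,B)$ asks for $\lambda\in\mathbb R$ and $x\ne0$ such that
$$x\ge0,\qquad (\lambda B-A)x\ge0,\qquad x^t(\lambda B-A)x=0.\tag{1}$$
A solution always exists [13]. We scale the data so that
$$\|A\|\le1,\qquad x^tBx\ge\|x\|^2\ \text{ for all }x,\tag{2}$$
where $\|\cdot\|$ is the Euclidean or spectral norm. A pair $(\lambda,x)$ with $0\ne x\ge0$ is an *$\epsilon$-solution* if
$$\|\min\{x,(\lambda B-A)x\}\|\le\epsilon\|x\|.\tag{3}$$

For symmetric data, (1) describes the stationary points of the Rayleigh quotient on the orthant, and ascent methods apply [12]. The nonsymmetric problem has been treated by semi-smooth Newton [1], enumerative [7] and DC algorithms [19].

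Iusem, Júdice, Sessa and Sarabando [11] proposed splitting methods, whose iterations consist of a product with $A$ and a Linear Complementarity Problem (LCP). With their recommended splittings, the matrix of this LCP is built from $B$ and $A+A^t$. These methods solved random nonsymmetric problems of order up to $10000$, the largest ones in about ten iterations. The authors left open which conditions on the data and the splitting ensure boundedness and global convergence.

These experiments raise a basic question. Can some splitting, or any other use of matrix–vector products, solve every nonsymmetric EiCP to a fixed accuracy in a number of iterations independent of $n$? For symmetric $A$ and $B=I$, $O(\epsilon^{-2})$ iterations suffice (Proposition 2.2).

Our main result, Theorem 4.4, answers this question in the negative. At one fixed accuracy $\epsilon_0$, with $B=I$ and $\|A\|\le1$, a constant fraction of $n$ products is necessary. Since $n$ products determine $A$, the complexity is $\Theta(n)$. The algorithm may be adaptive and randomized, may use $A^t$, knows $A+A^t$, and has unlimited computing power. The constants are very small, and the hard matrices are dense. The bound does not cover methods that read the entries of the skew-symmetric part, such as Newton's method.

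Our second result, Theorem 5.1, shows that sparse problems behave quite differently. Under (2) and $\|B\|\le\kappa$, there is an $\epsilon$-solution supported within distance $O(\kappa^2\epsilon^{-2})$ of any given index in the graph of $(A,B)$. It is obtained from a single EiCP on that neighbourhood. We also show that boundedness in [11] cannot always be secured by choosing a fixed splitting matrix, even with full knowledge of $A$ (Proposition 2.3).

We know of no earlier matrix–vector lower bound for EiCP. The closest results concern linear algebra without constraints. Simchowitz, El Alaoui and Recht [21] obtain a bound of order $\log n$ for a leading eigenvector at fixed accuracy. The linear bounds of [3] and [6] require, respectively, an accuracy that vanishes with $n$ and the exclusion of products with $A^t$. The exponential query bounds for fixed points and min-max problems [2,10] use a nonlinear oracle, which can hide information in small regions of space. A linear oracle cannot do this.

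Several ideas in our proofs come from elsewhere. Forcing all approximate fixed points to the end of a long path goes back to Lin and Sternfeld [18] and to Hirsch, Papadimitriou and Vavasis [10]. Rubinstein [20] used codewords to do so in the Euclidean norm. We store the path as in an associative memory [22] and compute on superposed sparse vectors (cf. [9]). We hide it by noise, in a regime suggested by sparse principal component analysis [17], and treat adaptive queries by Gaussian conditioning as in [21].

The cutoffs of Section 5 are those of IMS localization [5]. They are used in [4] to localize approximate eigenvectors of band operators, at a position that is not prescribed. Dimension-independent approximation of ordinary eigenvalues of sparse matrices is studied in [8].

Section 2 contains the elementary results on splitting methods. Section 3 constructs a hard fixed point problem, and Section 4 turns it into an EiCP. Sparse problems are treated in Section 5, and Section 6 concludes.

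## 2. Splitting methods in the symmetric and nonsymmetric cases

We write $e$ for a vector of ones, $e^j$ for the canonical vectors, and $x_+=\max\{x,0\}$.

**Proposition 2.1:** *Let $0\ne x\ge0$.*

(i) *If $w\ge0$, $x^tw=0$ and $\|(\lambda B-A)x-w\|\le\epsilon\|x\|$, then $(\lambda,x)$ is an $\epsilon$-solution.*

(ii) *$\|\min\{\alpha x,\beta w\}\|\le\max\{\alpha,\beta\}\,\|\min\{x,w\}\|$ for all $w$ and all $\alpha,\beta>0$.*

(iii) *If $B=I$, $\|A\|\le1$ and $(\lambda,x)$ is a $\frac12$-solution, then $|\lambda|\le3$.*

**Proof:** Items (i) and (ii) are checked componentwise. For (iii), let $\|x\|=1$ and $w=\lambda x-Ax$. The negative part of $w$ has norm at most $1/2$, so $\lambda+1\ge x^tw\ge-1/2$. Suppose that $\lambda>3$ and let $J=\{i:w_i<x_i\}$. On $J$ we have $2x_i<(Ax)_i$, so $\|x_J\|\le1/2$. The rest of $x$ has norm at most $1/2$ by (3), a contradiction. ■

We recall the basic method of [11]. Here LCP$(D,q)$ asks for $y\ge0$ with $Dy+q\ge0$ and $y^t(Dy+q)=0$.

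**Algorithm A1**

▹ **Initialization Step.** Select a symmetric PD (SPD) matrix $D$ and $0\ne x^0\ge0$.

▹ **Iterative Step.** Put $\lambda_k=(x^k)^tAx^k/(x^k)^tBx^k$, and let $x^{k+1}$ solve LCP$(D,(\lambda_kB-A-D)x^k)$.

Algorithm B1 of [11], for PD $A$, SPD $B$ and symmetric positive semi-definite $D$, solves LCP$(\lambda_kB+D,-(A+D)x^k)$ instead. Either method may be applied to a shifted matrix $A+\mu B$.

By [11, Propositions 2.1–2.3], the iterates of A1 are nonzero, $\|x^k\|_D=((x^k)^tDx^k)^{1/2}$ is non-decreasing, and if $\{x^k\}$ is bounded then its cluster points are complementary eigenvectors. Put
$$M_k=\lambda_kB-A,\qquad d^k=x^{k+1}-x^k,\qquad w^k=M_kx^k+Dd^k.$$
Then $w^k\ge0$ and $(x^{k+1})^tw^k=0$, so $(d^k)^tw^k\le0$. Since $(x^k)^tM_kx^k=0$, we get
$$(x^{k+1})^tM_kx^k=(d^k)^tM_kx^k\le-\|d^k\|_D^2.\tag{4}$$

The next statement is the usual projected gradient estimate, included for comparison.

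**Proposition 2.2:** *If $A$ is symmetric, $\|A\|\le1$, $B=I$ and $D=2I$, then Algorithm A1 yields an $\epsilon$-solution $(\lambda_k,x^{k+1})$ for some $k<\lceil16/\epsilon^2\rceil$.*

**Proof:** By (4) and $\|M_k\|\le2$,
$$(\lambda_k-\lambda_{k+1})\|x^{k+1}\|^2=2(d^k)^tM_kx^k+(d^k)^tM_kd^k\le-2\|d^k\|^2 .$$
As $|\lambda_k|\le1$, it follows that $\sum_k\|d^k\|^2/\|x^{k+1}\|^2\le1$. Moreover $\|M_kx^{k+1}-w^k\|\le4\|d^k\|$, and Proposition 2.1(i) applies. ■

Without symmetry, a matrix of rock–paper–scissors type defeats every fixed $D$.

**Proposition 2.3:** *Let $B=I$ and*
$$A=\frac13\begin{pmatrix}1&1&-2\\-2&1&1\\1&-2&1\end{pmatrix}.$$
*For every SPD matrix $D$, the sequence generated by Algorithm A1 is unbounded, unless $x^0$ is a complementary eigenvector.*

**Proof:** Every column of $A$ has a positive off-diagonal entry. No principal submatrix of order two has a real eigenvalue. The real eigenvectors of $A$ are the multiples of $e$. Hence the complementary eigenvectors are exactly the positive multiples of $e$.

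Since $e^tA=0$ and $A+A^t$ is positive semi-definite, $e^tM_kx^k=\lambda_ke^tx^k\ge0$. If $x^{k+1}$ is a multiple of $e$, then (4) forces $d^k=0$. So if $x^0$ is not a multiple of $e$, no iterate is.

Suppose that such a sequence is bounded. Then
$$\theta_k=\frac{e^tDx^k}{\|e\|_D\|x^k\|_D}$$
satisfies $\theta_k<1$ and $\theta_k\to1$. For large $k$ we have $x^{k+1}>0$, so $w^k=0$ and $e^tDd^k=-e^tM_kx^k\le0$. The numerator of $\theta_k$ is thus eventually positive and non-increasing, while its denominator is non-decreasing. This contradicts $\theta_k\to1$. ■

This example says nothing about methods that keep past information or change $D$. We now turn to those.

## 3. A fixed point problem with a hidden solution

We first construct a map whose approximate fixed points lie at the end of a path. We then evaluate it through a random matrix that does not reveal where the path ends.

### 3.1. A map on a path

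Index the coordinates of $\mathbb R^{N+1}$ by $0,\dots,N$, where $N\ge4$. Let $Se^j=e^{j+1}$ for $j<N$, $Se^N=0$, and $\tilde Se^j=e^{\max\{j-1,1\}}$. Let $\Delta$ be the set of $z\ge0$ supported in $\{j,j+1\}$ for some $1\le j<N$. For $a\ge0$ with $a_0=0$, define
$$R(a)=(Sa+2a+S^ta-\|a\|_1e)_+,\quad\text{that is,}\quad R(a)_j=\Big(a_j-\sum_{|i-j|\ge2}a_i\Big)_+ .$$
Two non-adjacent entries of $R(a)$ cannot both be positive. Therefore
$$R(a)\in\Delta,\qquad R(a)\le a,\qquad \|R(a)-R(a')\|_1\le4\|a-a'\|_1,\tag{5}$$
and $R$ is the identity on $\Delta$.

Let $(\phi_-,\phi_0,\phi_+)(r)$ equal $(4,0,0)$ for $r\le1$, $(0,4,0)$ at $r=2$, $(0,0,4)$ at $r=3$ and $(0,0,0)$ for $r\ge4$, with affine interpolation in between. For $z\in\Delta$ and $r=\|z\|_1$, put
$$F(z)=\phi_-(r)\tilde Sz+\phi_0(r)z+\phi_+(r)Sz+(1-r)_+e^1 .$$
Thus small vectors move backward, large ones move forward, and those in between are expanded.

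**Proposition 3.1:** *If $z\in\Delta$ and $z_N\le1/2$, then $\|z-R(F(z))\|_1\ge1/31$.*

**Proof:** Write $z=\alpha e^j+\beta e^{j+1}$, $f=F(z)$ and $\delta=\|z-R(f)\|_1$. By (5), $z_i\le f_i+\delta$ for all $i$.

Let $r\ge3$. Then $f_j=0$ and $f_{j+1}\le4\alpha$. So $\alpha\le\delta$, $\beta\le5\delta$, and $\delta\ge1/2$.

Let $1\le r\le3$. Then $f=4((1-h)z+hS'z)$ with $h\in[0,1]$ and $S'\in\{S,\tilde S\}$. If $S'=S$ and $j+1=N$, then $f\in\Delta$ and $\|f\|_1\ge4\alpha$, so $\delta\ge4\alpha-r=3r-4z_N\ge1$. In all other cases $\|f\|_1=4r$. Either $f\in\Delta$, or $f$ is carried by three consecutive entries $f',f'',f'''$, and these satisfy $f''\ge2\sqrt{f'f'''}$ by the arithmetic–geometric mean inequality. In the latter case $\|R(f)\|_1=4r-2\min\{f',f'''\}\ge2r$. Either way, $\delta\ge r\ge1$.

Let $r\le1$. Then $f_{j+1}=0$, so $\beta\le\delta$. If $j\ge2$, then also $f_j=4\beta$, so $\alpha\le5\delta$. Hence $\sum_{i\ge2}z_i\le6\delta$, and
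$$\delta\ge f_1-\sum_{i\ge3}f_i-z_1\ge3z_1+1-r-24\delta\ge1-30\delta.\qquad■$$

We need a version in which every shift is followed by a threshold. Let $\tau=1/4000$, $T_+c=(Sc-\tau e)_+$ and $T_-c=(S^tc-\tau e)_+$. For $c\in\mathbb R^{N+1}$, define
$$a=T_+c,\qquad z=(T_+a+2a+T_-a-\|a\|_1e)_+,\qquad r=\|z\|_1,\tag{6}$$
$$\Psi(c)=\phi_-(r)(T_-T_-z+z_1e^0)+\phi_0(r)T_-z+\phi_+(r)z+(1-r)_+e^0.\tag{7}$$

**Proposition 3.2:**

(i) *$\Psi(c)$ is nonnegative, has at most five nonzero entries, and satisfies $\|\Psi(c)\|_1\le12$.*

(ii) *If $\|c-\Psi(c)\|_\infty\le\tau$, then $c_{N-1}>1/2$.*

**Proof:** We have $a_0=0$ and $R(a)-2\tau e\le z\le R(a)$. Hence $z\in\Delta$ and $\|z-R(a)\|_1\le4\tau$.

(i) This follows from $z\in\Delta$ and $\|\Psi(c)\|_1\le(\phi_-+\phi_0+\phi_+)(r)\,r+(1-r)_+$.

(ii) If $T_-$ were replaced by $S^t$ in (7), we would have $S\Psi(c)=F(z)$. As $z$ has at most two nonzero entries, $\|S\Psi(c)-F(z)\|_1\le16\tau$. The hypothesis gives $(S\Psi(c)-2\tau e)_+\le a\le S\Psi(c)$, so $\|a-S\Psi(c)\|_1\le10\tau$. By (5),
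$$\|z-R(F(z))\|_1\le4\tau+4\cdot26\tau<1/31 .$$
Proposition 3.1 gives $a_N\ge z_N>1/2$, and so $c_{N-1}>1/2$. ■

Put $K=(26/\tau)^2$ and $M=K+1$. If $\|c\|\le26$, then each of $a$, $T_\pm a$, $z$, $T_-z$, $T_-T_-z$ and $\Psi(c)$ has at most $K$ nonzero entries and 1-norm at most $K$.

### 3.2. Storing the path in a matrix

Let $p$ be the reciprocal of a large integer, let $m$ be a multiple of $1/p$, and put $\ell=pm$ and $N=\lfloor\rho m\rfloor$, with $\rho>0$ small. Let $V\in\{0,1\}^{m\times(N+1)}$ have independent entries of mean $p$, and let $\bar V=V-pee^t$. Their columns are denoted by $v^j$ and $\bar v^j$. Let $G\in\mathbb R^{m\times m}$ be an independent standard Gaussian matrix. Define
$$W=\frac1\ell\,\bar VS\bar V^t+\frac8{\sqrt m}\,G,\qquad c(u)=\frac1\ell\,\bar V^tu,\tag{8}$$
and, for $\alpha>0$, $U_\alpha=\{u\in[0,\alpha]^m:e^tu\le\alpha\ell\}$.

In this subsection and the next, $O(\cdot)$ and $o(\cdot)$ refer to $p\to0$ and are uniform in all other variables.

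**Proposition 3.3:** *For each small $p$ there is $\rho_1>0$ such that, if $\rho\le\rho_1$ and $m$ is large, the following hold together with probability at least $1/2$.*

(i) *$\|\bar V\|\le2\sqrt\ell$, $\|W\|\le28$, $|e^tv^j-\ell|\le p\ell$ for all $j$, and $(v^i)^tv^j\le2p\ell$ for all $i\ne j$.*

(ii) *For all $u\in U_M$,*
$$\|(Wu-\tau e)_+-VT_+c(u)\|_1=o(\ell),\qquad\|(W^tu-\tau e)_+-VT_-c(u)\|_1=o(\ell).$$

**Proof:** (i) With probability tending to one as $m\to\infty$, we have $\|G\|\le3\sqrt m$ and $\|\bar V\|\le\sqrt p\,(\sqrt m+C_p\sqrt N)$, where $C_p$ depends only on $p$ [23, Corollary 7.3.3 and Theorem 4.6.1]. This gives the first two bounds for small $\rho$. The others follow from Hoeffding's inequality and a union bound.

(ii) We treat $W$; the same events give the result for $W^t$. For $u\in U_M$ we have $\|u\|\le M\sqrt\ell$, so $\|c(u)\|\le2M$. Let $\beta=p^{1/8}<\tau$. Write $Sc(u)=c'+c''$, where $c'$ keeps the entries of modulus greater than $\beta$. Then $c'$ has $O(\beta^{-2})$ nonzero entries, $\|c'\|_1=O(\beta^{-1})$, and
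$$Wu-Vc'=-p(e^tc')e+\bar Vc''+8Gu/\sqrt m.\tag{9}$$
Call a vector *negligible* if it equals $y+y'$ with $\|y\|_1=o(\ell)$ and $\|y'\|_\infty=o(1)$. The first term on the right of (9) is negligible. We show that the other two are as well.

Let $\mathcal C=\{b:\|b\|\le2M,\ \|b\|_\infty\le\beta\}$ and $g(x)=(|x|-\sqrt\beta)_+\le\beta^{-3/2}x^4$. For $b\in\mathcal C$,
$$\mathbb E(\bar Vb)_i^4\le4M^2p\beta^2+48M^4p^2,$$
so $\mathbb E\,g((\bar Vb)_i)=o(p)$. The function $g$ is 1-Lipschitz and $g(0)=0$. With $\varepsilon$ a vector of independent random signs, symmetrization and the contraction principle [15, Theorem 4.12] give
$$\mathbb E\sup_{b\in\mathcal C}\sum_i\big[g((\bar Vb)_i)-\mathbb E\,g((\bar Vb)_i)\big]\le2\,\mathbb E\sup_{b\in\mathcal C}\varepsilon^t\bar Vb\le4M\sqrt{pm(N+1)} .$$
This is $o(\ell)$ if $N+1\le p^2m$. By Markov's inequality, with probability at least $3/4$ we have $\sup_{b\in\mathcal C}\sum_ig((\bar Vb)_i)=o(\ell)$. On this event $\bar Vc''$ is negligible.

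There are at most $(3/p)^\ell$ vectors in $\{0,1\}^m$ with at most $\ell$ ones. By a union bound, with probability tending to one, all pairs $x,y$ of them satisfy
$$|x^tGy|/\sqrt m\le\ell\sqrt{6p\log(3/p)}=o(\ell).$$
The vector $u/M$ is a convex combination of such vectors. Hence the $\ell$ largest moduli among the entries of $Gu/\sqrt m$ have sum $o(\ell)$, and the remaining ones are $o(1)$. So this term is negligible too.

Thus $Wu=Vc'+y+y'$ with $y,y'$ as above. Deleting $y$ changes $(Wu-\tau e)_+$ by $o(\ell)$ in the 1-norm. By (i), only $O(p\beta^{-4}\ell)$ rows of $V$ have two or more ones in the support of $c'$. These rows contribute $O(p\beta^{-5}\ell)=o(\ell)$ to the error. On all other rows,
$$(Vc'-\tau e)_+=V(c'-\tau e)_+=VT_+c(u).$$
Among these, $y'$ has an effect only on the $O(\ell)$ rows with $(Vc')_i>\tau/2$, and the effect on each is $o(1)$. ■

We call the event in Proposition 3.3 the *good event*.

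### 3.3. The fixed point problem

Let $[x]$ denote the projection of $x$ onto $[0,M]^m$. For $u\in\mathbb R^m$, let $u'$ be its projection onto $[0,13]^m$, and put
$$\nu(u)=u'/\max\{1,e^tu'/(13\ell)\}\in U_{13}.$$
With $\mathbf T_+x=[Wx-\tau e]$ and $\mathbf T_-x=[W^tx-\tau e]$, we imitate (6)–(7):
$$\mathbf a=\mathbf T_+\nu(u),\qquad\mathbf z=[\mathbf T_+\mathbf a+2\mathbf a+\mathbf T_-\mathbf a-(e^t\mathbf a/\ell)e],\qquad\mathbf r=e^t\mathbf z/\ell,$$
$$\Phi(u)=\big[\phi_-(\mathbf r)\big(\mathbf T_-\mathbf T_-\mathbf z+c_1(\mathbf z)v^0\big)+\phi_0(\mathbf r)\mathbf T_-\mathbf z+\phi_+(\mathbf r)\mathbf z+(1-\mathbf r)_+v^0\big].\tag{10}$$
The only random data in $\Phi$ are $W$, $v^0$ and $v^1$.

**Proposition 3.4:** *If $p$ is small enough and the good event holds, then $\|u-\Phi(u)\|\le p^2\sqrt m$ implies $c_{N-1}(\nu(u))>1/2$.*

**Proof:** Let $b\ge0$ have at most $K$ nonzero entries and $\|b\|_1\le K$. Say that $\mathbf b\in[0,M]^m$ *encodes* $b$ if $\|\mathbf b-Vb\|_1=o(\ell)$. In that case Proposition 3.3(i) and the inequality $\|c(x)\|_\infty\le\|x\|_1/\ell$ give
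$$e^t\mathbf b/\ell=\|b\|_1+o(1),\qquad\|c(\mathbf b)-b\|_\infty=o(1).\tag{11}$$
In particular $\mathbf b\in U_M$. Outside the support of $b$, the entries of $c(\mathbf b)$ are below $\tau$, so $\|T_\pm c(\mathbf b)-T_\pm b\|_1=o(1)$. By Proposition 3.3(ii), $\mathbf T_\pm\mathbf b$ encodes $T_\pm b$. Truncation at $M$ does not increase the error, because $VT_\pm b\in[0,K]^m$.

Let $c=c(\nu(u))$, so that $\|c\|\le26$, and take $a,z$ from (6). Proposition 3.3(ii) shows that $\mathbf a$ encodes $a$. Hence $\mathbf T_\pm\mathbf a$ encodes $T_\pm a$.

Put $f=T_+a+2a+T_-a$. In the definition of $\mathbf z$, we may replace $\mathbf T_+\mathbf a+2\mathbf a+\mathbf T_-\mathbf a$ by $Vf$ at a cost of $o(\ell)$. Replacing the nonnegative threshold $e^t\mathbf a/\ell$ by $\|a\|_1$ then affects only the $O(\ell)$ rows where $Vf$ is positive, each by $o(1)$. Finally, $(Vf-\|a\|_1e)_+$ and $Vz$ differ in only $O(p\ell)$ rows, each by $O(1)$. So $\mathbf z$ encodes $z$. By (11) and the first paragraph, $\Phi(u)$ encodes $\Psi(c)$.

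The hypothesis gives $\|u-\Phi(u)\|_1\le p\ell$, so $\|u-V\Psi(c)\|_1=o(\ell)$. Since $\|\Psi(c)\|_1\le12$, it follows that $\nu(u)=u'$ and that this vector encodes $\Psi(c)$. By (11), $\|c-\Psi(c)\|_\infty=o(1)$, and Proposition 3.2(ii) applies. ■

From now on $p$ is fixed, so that Propositions 3.3 and 3.4 hold.

### 3.4. The cost of reaching the end of the path

In a *round*, an algorithm chooses $q\in\mathbb R^m$ and receives $Wq$ and $W^tq$. In this subsection we do not condition on the good event.

**Proposition 3.5:** *There are $\rho\in(0,\rho_1]$ and $\eta_1>0$ with the following property for large $m$. Any randomized algorithm that knows $v^0,v^1$ and uses at most $N-3$ rounds returns some $u\in U_{13}$ with $c_{N-1}(u)>1/2$ with probability at most $\exp(-\eta_1m)$.*

**Proof:** Put $s^j=\bar v^j/\sqrt p$ and $s^{N+1}=0$. For $j\le N$, the entries of $s^j$ are independent, with mean zero, variance $1-p$ and modulus at most $p^{-1/2}$. We have
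$$\frac{\sqrt m}8\,W=\frac1{8\sqrt m}\sum_js^{j+1}(s^j)^t+G .$$
Count the output as one more query. By Gram–Schmidt, we may assume that the queries $q^1,\dots,q^{N-2}$ are orthonormal. Let $P_k$ be the projection onto the span of the first $k$ of them. Success implies $\|P_{N-2}s^{N-1}\|>\sqrt m/26$. We will choose $\theta\in(0,26^{-2})$ depending only on $p$, and then $\rho\le1/4$.

*Step 1: the first vector found too early.* In case of success, there is a smallest $k$ such that $\|P_ks^j\|^2>\theta m$ for some $j\ge k+1$. For this pair,
$$\|P_{k-1}s^{j-1}\|^2\le\theta m,\qquad\|P_{k-1}s^{j+1}\|^2\le\theta m,\qquad\|P_ks^j\|^2>\theta m.\tag{12}$$
There are at most $m^2$ pairs. It therefore suffices to bound the probability of (12), for fixed $k$ and $j\ge2$, by a quantity exponentially small in $m$.

Condition on all $s^i$ with $i\ne j$, and reveal them to the algorithm. With $s=s^j$, $a=s^{j-1}$ and $b=s^{j+1}$, the algorithm is in effect querying
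$$Y=(sa^t+bs^t)/(8\sqrt m)+G .$$

*Step 2: simpler observations.* The new information in round $i$ consists of $(I-P_{i-1})Yq^i$ and $(I-P_i)Y^tq^i$. The noise terms are components of $G$ along subspaces of $\mathbb R^{m\times m}$ that are orthogonal to each other and to all those examined before. Given $s$ and the past, they are thus independent standard Gaussian vectors in the ranges of the two projections. So the round can be simulated by projecting
$$\frac{(a^tq^i)s+(s^tq^i)b}{8\sqrt m}+g\qquad\text{and}\qquad\frac{(b^tq^i)s+(s^tq^i)a}{8\sqrt m}+g',\tag{13}$$
where $g,g'$ are fresh standard Gaussian vectors.

The first vector in (13) can in turn be simulated from a *vector observation* and a *scalar observation*,
$$y=\alpha s+\mathcal N(0,I)\ \text{ with }\ \alpha=\frac{\sqrt2\,a^tq^i}{8\sqrt m},\qquad\omega=\frac{s^tq^i}{\sqrt p}+\mathcal N(0,1).$$
Indeed, $y/\sqrt2+\sqrt p\,\omega b/(8\sqrt m)$ has the required mean and the known covariance $I/2+pbb^t/(64m)\preceq I$, so we only have to add independent noise. The second vector in (13) is treated in the same way.

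On the event (12), the vector observations of the first $k-1$ rounds satisfy $\sum\alpha^2\le\beta:=\theta/16$. Consider the procedure that simulates these rounds and returns $P=P_k$, except that it stops and returns $P=0$ if $\sum\alpha^2$ is about to exceed $\beta$. Add a final vector observation so that $\sum\alpha^2=\beta$ exactly. Add scalar observations of pure noise so that there are exactly $2N$ of them. The probability of (12) is at most that of
$$\mathcal E=\{\|Ps\|^2>\theta m\}.$$

*Step 3: removing the scalar observations.* By orthonormality, the squares of their means add up to at most $2m/p^2$. Hence $\sum\omega^2\le6m/p^2$, unless a $\chi^2$ variable with $2N\le m/2$ degrees of freedom exceeds $m$. The latter event has exponentially small probability.

Let $\mathbb Q$ be the law of the experiment in which the scalar observations are replaced by independent $\mathcal N(0,1/\rho)$ variables. For each such observation, the ratio of the true conditional density to the new one is at most $\rho^{-1/2}\exp(\rho\omega^2/2)$. Therefore
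$$\mathbb P\Big(\mathcal E,\ \sum\omega^2\le6m/p^2\Big)\le\exp\big(\rho m\,(\log(1/\rho)+3/p^2)\big)\,\mathbb Q(\mathcal E).\tag{14}$$

*Step 4: the vector observations.* Under $\mathbb Q$, the likelihood of $s$ is proportional to $\exp(h^ts-\beta\|s\|^2/2)$, where $h=\sum\alpha y$. Given the observations and the internal randomness, the entries of $s$ are therefore independent, with means
$$\mu_i=\mu(h_i,\beta),\qquad\mu(x,\beta)=\frac{\mathbb E\big(s_1\exp(xs_1-\beta s_1^2/2)\big)}{\mathbb E\exp(xs_1-\beta s_1^2/2)} .$$
Each $\alpha$ is chosen before its noise is drawn, and $\sum\alpha^2=\beta$. Successive conditioning gives
$$\mathbb E\big(\exp(\xi^t(h-\beta s))\mid s\big)=\exp(\beta\|\xi\|^2/2)\quad\text{for all }\xi .$$
Thus $h-\beta s$ is $\mathcal N(0,\beta I)$ and independent of $s$. In particular, the $\mu_i$ are independent and identically distributed.

We have $\mu(0,0)=0$ and $\partial_x\mu(0,0)=1-p$. The derivatives $\partial_x^2\mu$ and $\partial_\beta\mu$ are bounded, because $s_1$ is bounded. So $|\mu(x,\beta)|\le|x|+C_p(x^2+\beta)$, and $\mathbb E\mu_i^2\le2\beta$ if $\theta$ is small. Fix such a $\theta$. By Hoeffding's inequality, $\|\mu\|^2\le4\beta m=\theta m/4$ except with probability $\exp(-\eta_2m)$, where $\eta_2>0$ does not depend on $\rho$.

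Given the observations and the internal randomness, $P$ is fixed. Take a $\frac12$-net of the unit sphere of its range, with at most $5^N$ points. If $\|P(s-\mu)\|>\sqrt{\theta m}/2$, then some net point $q$ has $q^t(s-\mu)>\sqrt{\theta m}/4$. For each $q$, this has conditional probability at most $\exp(-p\theta m/8)$, again by Hoeffding's inequality. Hence
$$\mathbb Q(\mathcal E)\le\exp(-\eta_2m)+5^{\rho m}\exp(-p\theta m/8).$$
For small $\rho$, the right-hand side of (14) is exponentially small in $m$. ■

## 4. A lower bound for the nonsymmetric case

We fix $\rho$ as in Proposition 3.5 and assume the good event. In this section, $C$ denotes constants that depend only on $p$.

### 4.1. A piecewise linear system

We partition $X\in\mathbb R^{dm}$ into blocks $X^1,\dots,X^d\in\mathbb R^m$. Define the matrix $J$ by $(JX)^1=X^{d-1}-X^d$ and $(JX)^i=0$ for $i\ge2$.

**Proposition 4.1:** *There are an integer $d$, a strictly block lower triangular matrix $L$ of order $dm$ and a vector $b\in\mathbb R^{dm}$ with the following properties.*

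(i) *The blocks of $b$ are multiples of $e$, and the blocks of $L$ are linear combinations of*
$$I,\quad ee^t/m,\quad v^0e^t/m,\quad e(\bar v^1)^t/m,\quad W,\quad W^t.\tag{15}$$
*The number $d$ and all the coefficients depend only on $p$.*

(ii) *If $X\ge0$, $\lambda\ge3/4$ and $E=\lambda X-((L+J)X+b)_+$, then $\|X\|\le C(\sqrt m+\|E\|)$.*

(iii) *If moreover $\lambda=1$, then $\|X^1-\Phi(X^1)\|\le p^2\sqrt m/2+C\|E\|$.*

**Proof:** (i) Represent each scalar in the definition of $\Phi$ by the corresponding multiple of $e$. Then $\Phi$ is computed by a fixed finite sequence of linear combinations, products with the matrices (15), and componentwise operations.

The componentwise operations are of two kinds. Piecewise affine functions of one variable are exact linear combinations of positive parts of affine functions. The others are products of two variables and the quotient in $\nu$. Their arguments stay in an interval that depends only on $p$. We may truncate the arguments to this interval, which makes these operations globally Lipschitz. On a compact box, every continuous function is a uniform limit of linear combinations of positive parts of affine functions [16], and we substitute such approximations.

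All the exact operations have Lipschitz constants independent of $m$. So the approximations can be chosen, independently of $m$, to make the total error at most $p^2\sqrt m/2$.

Store each intermediate vector $y$ as two blocks $y_+$ and $(-y)_+$, and write the last truncation in (10) as $[y]=y_+-(y-Me)_+$. This produces $L$ and $b$, with $b^1=0$, such that the recursion
$$X^1=u,\qquad X^i=((LX)^i+b^i)_+\quad(i\ge2)\tag{16}$$
gives $\|X^{d-1}-X^d-\Phi(u)\|\le p^2\sqrt m/2$ for every $u\ge0$. The last two block rows of $L$ coincide, and $b^d=b^{d-1}-Me$.

(ii) The last observation gives $\lambda\|X^{d-1}-X^d\|\le M\sqrt m+2\|E\|$. This bounds $X^1$, and then $X^2,\dots,X^d$ in turn.

(iii) By induction, each $X^i$ is within $C\|E\|$ of the block produced by (16) from $u=X^1$. Now use $X^1=(X^{d-1}-X^d)_++E^1$ and $\Phi\ge0$. ■

### 4.2. Reduction to EiCP

The constant term $b$ will be multiplied by an additional variable $\zeta$. We must exclude approximate eigenvectors with $\zeta\approx0$ while keeping the norm of the matrix bounded. For this we use Kashin's theorem [14]: for each $\vartheta<1$ there is $\alpha>0$ such that, whenever $r\le\vartheta n$, some $r$-dimensional subspace of $\mathbb R^n$ satisfies $\|x\|_1\ge\alpha\sqrt n\|x\|$ for all its elements $x$.

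**Proposition 4.2:** *For large $n$ and $(n-1)/2\le n_2\le n-1$, there is $H\in\mathbb R^{n_2\times(n-1)}$ with $\|H\|\le1/2$ and*
$$\sqrt n\,\|\xi\|\le C\big(\|\xi\|_1+\|(H\xi)_+\|_1\big)\quad\text{for all }\xi\in\mathbb R^{n-1}.$$

**Proof:** Let $r=\lfloor n_2/2\rfloor-1$ and $\vartheta=4/5$. Take subspaces $E_1\subset\mathbb R^{n-1}$ of codimension $r$ and $E_2\subset\mathbb R^{n_2}$ of dimension $r$ as in Kashin's theorem. By starting from dimension $r+1$, we can arrange that $E_2\perp e$. Let $2H$ vanish on $E_1$ and map $E_1^\perp$ isometrically onto $E_2$.

Write $\xi=\xi'+\xi''$ with $\xi'\in E_1$ and $\xi''\perp E_1$. Then
$$\alpha\sqrt{n_2}\,\|\xi''\|\le2\|H\xi\|_1=4\|(H\xi)_+\|_1,\qquad\alpha\sqrt{n-1}\,\|\xi'\|\le\|\xi\|_1+\sqrt n\,\|\xi''\|.\qquad■$$

Given a large $n$, let $m$ be the largest multiple of $1/p$ with $2dm\le n-1$, and let $n_2=n-1-dm$. For $\gamma\in(0,1)$, put $\Gamma=\operatorname{diag}(\gamma I,\gamma^2I,\dots,\gamma^dI)$ and
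$$Q=\Gamma L\Gamma^{-1}-(\Gamma L\Gamma^{-1})^t+\Gamma J\Gamma^{-1}.$$
Since $L$ is strictly block lower triangular,
$$\|\Gamma^{-1}Q\Gamma-(L+J)\|=\|\Gamma^{-2}L^t\Gamma^2\|\le C\gamma^2.\tag{17}$$
For $\xi=(x,y)\in\mathbb R^{dm}\times\mathbb R^{n_2}$ and $\zeta\in\mathbb R$, define
$$\hat A\begin{pmatrix}x\\y\\\zeta\end{pmatrix}=\begin{pmatrix}Qx+\zeta\,\Gamma b/\sqrt m\\H\xi\\\zeta+e^t\xi/\sqrt n\end{pmatrix},\qquad A=\hat A/\Lambda.\tag{18}$$
Here $\Lambda\ge1$ is a bound for $\|\hat A\|$ that depends only on $p$ and $\gamma$. The matrix $L$ enters skew-symmetrically, so $A+A^t$ is not random.

**Proposition 4.3:** *There are $\gamma$ and $\epsilon_0>0$, depending only on $p$, such that every $\epsilon_0$-solution of EiCP$(A,I)$ has $\zeta>0$, and $u=\sqrt m\,x^1/(\gamma\zeta)$ satisfies $\|u-\Phi(u)\|\le p^2\sqrt m$.*

**Proof:** Take an $\epsilon$-solution with $\|(\xi,\zeta)\|=1$, and write its eigenvalue as $\lambda/\Lambda$. The constants in $O(\cdot)$ may now depend on $p$ and $\gamma$, and $\epsilon$ is small in terms of both. By Proposition 2.1, $|\lambda|\le3\Lambda$ and
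$$\big\|\min\{(\xi,\zeta),(\lambda I-\hat A)(\xi,\zeta)\}\big\|\le\Lambda\epsilon.\tag{19}$$

Let $\sigma=\|\xi\|_1/\sqrt n$. The second block of (19) gives $\|(H\xi)_+\|_1\le3\Lambda\|y\|_1+\Lambda\epsilon\sqrt n$. By Proposition 4.2, $\|\xi\|=O(\sigma+\epsilon)$. The last component of (19) gives $\sigma\le(\lambda-1)\zeta+\Lambda\epsilon$. Hence
$$1\le\|\xi\|+\zeta=O(\zeta+\epsilon),$$
so $\zeta$ is bounded below by a positive constant. In particular $\zeta>\Lambda\epsilon$, and the last component of (19) yields
$$\lambda-1=\sigma/\zeta+O(\epsilon).\tag{20}$$
It follows that $\lambda\ge3/4$.

By Proposition 2.1(ii) and the identity $\min\{\lambda x,\lambda x-v\}=\lambda x-v_+$,
$$\|\lambda x-(Qx+\zeta\Gamma b/\sqrt m)_+\|=O(\epsilon),\qquad\|\lambda y-(H\xi)_+\|=O(\epsilon).\tag{21}$$
Put $X=\sqrt m\,\Gamma^{-1}x/\zeta$. Positive diagonal matrices commute with taking positive parts, so (17) and (21) give
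$$\|\lambda X-((L+J)X+b)_+\|\le C\gamma^2\|X\|+O(\epsilon)\sqrt m.\tag{22}$$
For small $\gamma$, Proposition 4.1(ii) shows that $\|X\|\le C\sqrt m$. Therefore $\|x\|\le C\gamma\zeta$.

From (21), $\|H\|\le1/2$ and $\lambda\ge3/4$, we get $\|y\|\le2\|x\|+O(\epsilon)$. Since $\sigma\le\|\xi\|$, relation (20) gives $|\lambda-1|\le C\gamma+O(\epsilon)$. Then (22) becomes
$$\|X-((L+J)X+b)_+\|\le(C\gamma+O(\epsilon))\sqrt m .$$
Choose $\gamma$ small, then $\epsilon_0$ small, and apply Proposition 4.1(iii) to $u=X^1$. ■

### 4.3. The main result

A *matrix–vector algorithm* has access to $A$ through products $Aq$ and $A^tq$, for vectors $q$ that it chooses adaptively. It may be randomized, and its other computations are unrestricted.

**Theorem 4.4:** *There are absolute constants $\epsilon_0,\eta>0$ such that, for every large $n$, there are a symmetric matrix $\Sigma$ and a probability distribution on*
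$$\{A\in\mathbb R^{n\times n}:\ \|A\|\le1,\ A+A^t=\Sigma\}$$
*with the following property. Let a matrix–vector algorithm know $\Sigma$ and the distribution, use at most $\eta n$ products, and return a vector $x$. Then the probability that $(\lambda,x)$ is an $\epsilon_0$-solution of EiCP$(A,I)$ for some $\lambda$ is at most $\exp(-\eta n)$.*

*Consequently, for every $\epsilon\in[0,\epsilon_0]$, the worst-case number of products needed to find an $\epsilon$-solution of EiCP$(A,I)$, $\|A\|\le1$, with probability at least $1/2$ is $\Theta(n)$.*

**Proof:** Take the matrix (18), with $(V,G)$ conditioned on the good event. By Proposition 4.1(i), someone who knows $v^0$ and $v^1$ can compute a product with $A$ or $A^t$ in $d$ rounds, one for each block of the vector.

From an $\epsilon_0$-solution, Propositions 4.3 and 3.4 produce $\nu(u)\in U_{13}$ with $c_{N-1}(\nu(u))>1/2$. This uses neither $\lambda$ nor further rounds. Conditioning on the good event at most doubles probabilities. By Proposition 3.5, an algorithm with at most $(N-3)/d$ products therefore succeeds with probability at most $2\exp(-\eta_1m)$. Since $N=\lfloor\rho m\rfloor$ and $m\ge n/(3d)$, the first claim follows.

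Conversely, $n$ products determine $A$, and hence an exact solution. ■

**Corollary 4.5:** *Let $B=I$ and let $n$ be large. Call an implementation of Algorithm A1 or B1 a starting point together with a rule that selects the shift and the splitting matrix, possibly anew at each iteration, from $A+A^t$ and the products computed so far. For every list of at most $\exp(\eta n/2)$ implementations, there is $A$ with $\|A\|\le1$ on which none of them reaches an $\epsilon_0$-solution within $\eta n$ iterations.*

**Proof:** Computing $x^k$ takes $k$ products with $A$. Apply Theorem 4.4, with a union bound over the implementations and over $k\le\eta n$. ■

**Remark 4.6:** The corollary covers both choices recommended in [11], namely $D=-\frac12(A+A^t)$ for A1 and $D=0$ for B1, after a suitable shift. The preprocessing used there inspects all of $A$, but it returns one of the $n$ canonical vectors, so it is covered as well.

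## 5. A local method for the case of sparse $A$ and $B$

The notation of Sections 3 and 4 is no longer in force. Assume (2) and $\|B\|\le\kappa$. The *graph of $(A,B)$* joins $i$ and $j$ if one of $A_{ij},A_{ji},B_{ij},B_{ji}$ is nonzero. Fix an index $s$, and let $d_i$ be the distance from $s$ to $i$. Principal submatrices are denoted by $A_J$ and $B_J$.

It is not enough to restrict the problem to a ball around $s$, because the restricted solution may concentrate at the boundary. We prevent this by a shift that grows slowly with $d_i$, together with an extra variable that bounds the eigenvalue from below. Let $\chi(r)=\cos(\pi r/2)$ for $|r|\le1$, and $\chi(r)=0$ otherwise.

**Algorithm L**

▹ **Initialization Step.** Given $\epsilon\in(0,1)$, put
$$L=\lceil25\kappa/\epsilon\rceil,\qquad J=\{i:d_i\le11L^2\},\qquad D=\operatorname{diag}(d_i/L^2)_{i\in J}.$$

▹ **Main Step.**

(i) Compute any solution $(\lambda,(x,\zeta))$ of EiCP$(\tilde A,\tilde B)$, where
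$$\tilde A=\begin{pmatrix}A_J-DB_J&e^s\\e^t/(L\sqrt{|J|})&-6\end{pmatrix},\qquad\tilde B=\begin{pmatrix}B_J&0\\0&1\end{pmatrix}.$$

(ii) For $k=0,\dots,11L-1$, put $X_k=\operatorname{diag}(\chi(d_i/L-k))_{i\in J}$, $\lambda_k=\lambda+k/L$ and $x^k=X_kx$, extended by zero outside $J$.

(iii) Among the pairs $(\lambda_k,x^k)$ with $x^k\ne0$, return one with the smallest relative residual in (3).

The auxiliary problem is solvable because $\tilde B$ is PD.

**Theorem 5.1:** *Assume (2) and $\|B\|\le\kappa$. For every index $s$ and every $\epsilon\in(0,1)$, Algorithm L returns an $\epsilon$-solution of EiCP$(A,B)$ supported within distance $11\lceil25\kappa/\epsilon\rceil^2$ of $s$.*

**Proof:** We begin with two bounds on commutators $[Z,\Theta]=Z\Theta-\Theta Z$. For $Z\in\{A_J,B_J\}$, let $Z_\pm$ keep the entries $Z_{ij}$ with $d_i=d_j\pm1$. Each $Z_\pm$ is a direct sum of submatrices of $Z$, so $\|Z_\pm\|\le\|Z\|$. If $\Theta=\operatorname{diag}(f(d_j))$, then
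$$[Z,\Theta]=\sum_\pm Z_\pm\operatorname{diag}\big(f(d_j)-f(d_j\pm1)\big).$$
The curve $r\mapsto(\chi(r-k))_{k\in\mathbb Z}$ has Euclidean norm one and speed $\pi/2$. Hence
$$\|[B_J,D]\|\le\frac{2\kappa}{L^2},\qquad\Big(\sum_k\|[Z,X_k]x\|^2\Big)^{1/2}\le\frac\pi L\|Z\|\,\|x\|.\tag{23}$$

The auxiliary solution satisfies
$$w:=(\lambda I+D)B_Jx-A_Jx-\zeta e^s\ge0,\qquad x_iw_i=0\quad(i\in J).$$
If $x=0$, then $\zeta>0$ and $w_s<0$, which is impossible. So we may assume $\|x\|=1$. The last row then forces $\zeta>0$ and $\lambda>-6$, and complementarity gives
$$(\lambda+6)\zeta=e^tx/(L\sqrt{|J|})\le1/L.\tag{24}$$

Let $y=(\lambda I+D)x$. Then $y^tw=0$, so by (2), (23) and (24),
$$\|y\|^2\le y^tB_Jy=y^tA_Jx+y^t[B_J,D]x+\zeta\lambda x_s\le\Big(1+\frac{2\kappa}{L^2}\Big)\|y\|+\frac1L .$$
Thus $\|y\|\le2$. The indices $i$ with $|\lambda+d_i/L^2|\le4$ therefore carry at least $3/4$ of $\|x\|^2$.

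Let $\mathcal K=\{k\ge0:|\lambda+k/L|\le5\}$. Since $\lambda>-6$, we have $\mathcal K\subset\{0,\dots,11L-1\}$. For each index $i$ just mentioned, all $k$ with $\chi(d_i/L-k)\ne0$ belong to $\mathcal K$. Hence
$$\sum_{k\in\mathcal K}\|x^k\|^2\ge3/4.\tag{25}$$

For $k\in\mathcal K$, the vector $x^k$ vanishes where $d_i\ge11L^2$, so $(\lambda_kB-A)x^k$ vanishes outside $J$. The vector $X_kw$ is nonnegative and complementary to $x^k$, and
$$r^k:=(\lambda_kB_J-A_J)X_kx-X_kw=[\lambda_kB_J-A_J,X_k]x+X_k\Big(\frac kLI-D\Big)B_Jx+\zeta X_ke^s .$$
On the support of $X_k$ we have $|k/L-D_{ii}|\le1/L$. The last term vanishes unless $k=0$, and if $0\in\mathcal K$ then $\zeta\le1/L$ by (24). Together with (23), this gives
$$\Big(\sum_{k\in\mathcal K}\|r^k\|^2\Big)^{1/2}\le\frac{\pi(5\kappa+1)+\kappa+1}L\le\frac{21\kappa}L .$$
By (25), some $k\in\mathcal K$ has $x^k\ne0$ and $\|r^k\|\le(25\kappa/L)\|x^k\|$. Proposition 2.1(i) completes the proof. ■

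**Remark 5.2:** Suppose that $A$ and $B$ have at most $b$ nonzeros in each row and column. Then $|J|\le(4b)^{11L^2+1}$, which is independent of $n$ but exponential in $\kappa^2\epsilon^{-2}$. If they have bandwidth $b$, then $|J|\le22bL^2+1$. In both cases, the algorithm reads only the rows and columns indexed by $J$.

The order $\epsilon^{-2}$ of the radius cannot be improved. This follows from the next proposition with $s=1$.

**Proposition 5.3:** *Let $B=I$ and $A=\frac12\big(S+\operatorname{diag}(i/n)_{i=1}^n\big)$, where $S$ has ones on the subdiagonal and zeros elsewhere. Then $\|A\|\le1$, and every $\epsilon$-solution with $x_n=0$ has $\epsilon\ge1/(16\sqrt n)$.*

**Proof:** The bound on $\|A\|$ is clear. We may assume $\|x\|=1$ and $\epsilon\le1/12$, so that $|\lambda|\le3$. Since $A$ is nonnegative, $\lambda x-Ax\le3x$, and (3) gives $\|\lambda x-Ax\|\le3\epsilon$.

Let $Z=2(\lambda I-A)=\operatorname{diag}(2\lambda-i/n)-S$. As $x_n=0$, we have $\|Sx\|=1\ge\|S^tx\|$. Expanding the squares,
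$$36\epsilon^2\ge\|Zx\|^2-\|Z^tx\|^2\ge\frac2n\,x^tSx .$$
Also $-6\epsilon\le(Sx)^tZx\le7x^tSx-1$, so $x^tSx\ge1/14$. Hence $\epsilon^2\ge1/(252n)$. ■

## 6. Conclusion

At a small fixed accuracy, the nonsymmetric EiCP with $B=I$ and $\|A\|\le1$ requires $\Theta(n)$ matrix–vector products in the worst case, whereas the symmetric problem requires a bounded number. Knowing the symmetric part of $A$ does not help. The dimension-independent iteration counts observed in [11] therefore cannot be guaranteed for general data by any splitting built from that part and from earlier products. For matrices with boundedly many nonzeros per row and column and well-conditioned $B$, the problem at fixed accuracy reduces to an EiCP of bounded order.

Three questions remain open. The first is how large $\epsilon_0$ can be in Theorem 4.4. The second is whether the lower bound persists when linear systems with principal submatrices of $\lambda B-A$ are counted as single operations. The third is whether the exponential size in Remark 5.2 is necessary.
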